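# A Low-Degree Threshold and a Matching Algorithm for Left-Stochastic Clustering with Dirichlet Memberships

Claude

*Autonomous unpublished manuscript*

## Abstract

Left-stochastic decomposition (LSD) clusters $n$ samples by factoring their similarity matrix and rotating the factor into the probability simplex. We ask when this rotation can be found efficiently. Suppose the cluster probabilities are independent symmetric Dirichlet vectors on $k$ clusters, with known total concentration $s\ge\sqrt k$, and that $k\le n\le k^{O(1)}$. We give a polynomial-time algorithm that approximately recovers the probabilities, and almost all cluster labels, once $n$ exceeds $s\sqrt k$ by a polylogarithmic factor. We prove that below $s\sqrt k$, again up to such factors, polynomials of polylogarithmic degree in the exact similarities cannot predict whether two samples share a cluster. For memberships uniform on the simplex the threshold is $k^{3/2}$, although exhaustive search succeeds with nearly $k$ samples.

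## 1. Introduction

Arora, Gupta, Kapila and Fazel (2011) proposed modeling a similarity matrix as $K=P^TP$, where column $i$ of $P$ holds the cluster probabilities of sample $i$. An eigendecomposition gives $P$ up to a rotation, and their method then searches for that rotation. For more than four clusters the search is a gradient descent with no guarantee, and their perturbation bound leaves the rotation undetermined. In this paper we take $P$ to be Dirichlet and find how many samples the search needs. The upper bound is a polynomial-time algorithm. The matching lower bound holds for low-degree polynomials, even without noise.

Section 1.1 reviews earlier work, and Sections 1.2 and 1.3 define the problem. Section 2 states the results, Section 3 gives the algorithm, and Section 4 discusses limitations.

### 1.1. Related Work in Matrix and Tensor Factorization

Non-negative matrix factorization is NP-hard (Vavasis, 2009). It becomes tractable if every cluster has a pure sample (Arora, Ge, Kannan & Moitra, 2012). In dictionary learning, linear programming succeeds when each sample uses up to about $\sqrt k$ components (Spielman et al., 2012). We study samples spread over at least $\sqrt k$ clusters.

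Moment methods recover Dirichlet memberships in network models (Anandkumar et al., 2014; Hopkins & Steurer, 2017). Anderson et al. (2013) reduced learning a simplex to independent component analysis by a Gamma rescaling, which we reuse. Combined with the algorithm of Auddy and Yuan (2025), their reduction needs about $k^2$ uniform samples. To our knowledge this was the best polynomial-time bound. We lower it to $k^{3/2}$.

Our update map is a version of the operator used for tensor PCA and overcomplete tensor decomposition by Hopkins et al. (2015), Ge and Ma (2015), and Ding et al. (2022). We extract components by random contraction, as do Schramm and Steurer (2017).

The exponent $3/2$ is familiar from models with one skewed direction hidden among Gaussian ones (Dudeja & Hsu, 2024). Those lower bounds do not apply here, since all $k$ hidden directions are non-Gaussian and there is no Gaussian background. We start from the cumulant method of Schramm and Wein (2022) and replace its additive Gaussian noise by a dimension-free Markov inequality on the simplex. We bound the cumulants with the Weingarten expansion of Collins and Śniady (2006). Kunisky et al. (2024) also use Weingarten calculus for low-degree bounds.

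For related models with i.i.d. factors, Pourkamali et al. (2023) asked whether efficient algorithms stay optimal at every rank $n^a$ with $a<1$. Barbier et al. (2024) gave numerical evidence of hardness at linear rank.

### 1.2. The Planted LSD Problem

Let the columns $p_1,\dots,p_n$ of $P\in\mathbb R^{k\times n}$ be independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vectors, and put $s=k\alpha$. Each sample is spread over roughly $\min(s,k)$ clusters, and $s=k$ is the uniform law on the simplex. We observe
$$\tilde K=K+\sigma Z,\qquad K=P^TP,$$
where $Z$ is symmetric with independent standard normal entries on and above the diagonal. The parameters $k$, $s$ and $\sigma\ge0$ are known.

**LSD clustering:** The label of sample $i$ is $c_i=\arg\max_a p_{ia}$.

**Standing assumptions:** We assume $s\ge\sqrt k$ and $k\le n\le k^{c_0}$, where $c_0$ is fixed and $k$ is large. Constants $C$ depend only on $c_0$. "With high probability" means with probability $1-k^{-\omega(1)}$. Running time counts arithmetic operations, with eigendecomposition and sampling as polynomial-cost primitives.

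### 1.3. Low-Degree Estimators

For a function $t$ of $P$, define
$$\mathrm{Corr}_D(t)=\sup_{\deg f\le D}\frac{\mathbb E[t\,f(\tilde K)]}{\sqrt{\mathbb Et^2\;\mathbb Ef(\tilde K)^2}},$$
where $f$ ranges over polynomials in the entries of $\tilde K$. The least mean squared error at degree $D$ is $(1-\mathrm{Corr}_D(t)^2)\,\mathbb Et^2$. Polynomials of polylogarithmic degree are a standard proxy for efficient algorithms (Schramm & Wein, 2022).

Write $x_i=\sqrt{ks}\,(p_i-\frac1k\mathbf 1)$. We use two targets that do not depend on the names of the clusters:
$$t_2=\mathbb 1[c_1=c_2],\qquad t_3=\sum_{a=1}^k x_{1a}x_{2a}x_{3a}.$$
The first describes the hard clustering. For the second, draw one label from each of $p_1,p_2,p_3$. Up to scaling and an affine function of $K$, $t_3$ is the probability that all three labels agree.

## 2. Theoretical Results

The proofs follow the references, as supplemental material. We begin with the algorithm's guarantee.

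**Theorem 1 (Recovery in Polynomial Time).** *There is a constant $C$ such that the following holds under the standing assumptions. Put*
$$\delta=\Big(\frac{s\sqrt k}{n}\Big)^{1/2}+\frac{\sigma ks}{\sqrt n},\qquad \varepsilon=\delta\log^Ck,$$
*and suppose $\varepsilon\le1$. The randomized algorithm of Section 3 runs in polynomial time and returns a left-stochastic matrix $\hat P$. With high probability, after a permutation of its rows,*

*(a) $\|\hat P-P\|_F\le\varepsilon\sqrt{n/s}$;*

*(b) the LSD clusterings of $\hat P$ and $P$ differ on at most $\varepsilon n$ samples.*

Guessing $1/k$ for every entry has error about $\sqrt{n/s}$, so $\varepsilon$ is a relative error. Up to logarithms, the theorem allows noise until $\|\sigma Z\|$ reaches the $k$th eigenvalue of $K$. The simplex also need not be regular.

**Corollary 1 (Arbitrary Simplex).** *Suppose we instead observe $FP$, where $F\in\mathbb R^{k\times k}$ is unknown and invertible. Define $\varepsilon$ with $\sigma=0$, and suppose $\varepsilon\le1$. A polynomial-time algorithm achieves (a) and (b) with high probability. It also returns $\hat F$ such that, after relabeling, $\|F^{-1}\hat Fe_a-e_a\|_2\le\varepsilon$ for every $a$.*

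After appending a constant coordinate, this covers $k^{3/2}\,\mathrm{polylog}\,k$ uniform points from any nondegenerate simplex in $\mathbb R^{k-1}$. Our second result shows that low-degree polynomials need as many samples as the algorithm does.

**Theorem 2 (Low-Degree Lower Bound).** *Under the standing assumptions, let $\sigma\ge0$ be arbitrary and let $D\ge1$ satisfy*
$$(D\log k)^{18}\le\min\Big\{\frac{s\sqrt k}{n},\;k^{1/4}\Big\}.\tag{1}$$
*Then $\mathrm{Corr}_D(t_2)\le Ck^{-1/20}$ and $\mathrm{Corr}_D(t_3)\le Ck^{-1/8}$.*

In particular, if $n\le sk^{1/2-c}$ for a fixed $c>0$, then polynomials of degree $k^{\Omega(1)}$ explain a vanishing fraction of either target. Above the threshold, logarithmic degree suffices for $t_3$.

**Proposition 1 (Tightness for Polynomials).** *Under the hypotheses of Theorem 1 with $\sigma=0$, we have $\mathrm{Corr}_D(t_3)^2\ge1-\varepsilon^2$ for $D=3\lceil\log_2k\rceil+3$.*

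Finally, we compare with what unlimited computation can do.

**Proposition 2 (Exhaustive Search).** *For $\sigma=0$, Theorem 1 holds for an exponential-time algorithm with $\delta$ replaced by $\big((s+k^2/s)/n\big)^{1/4}$.*

So for $s\ge k$, about $s$ samples determine almost all labels, while low-degree polynomials need about $\sqrt k$ times as many.

## 3. Computing the Rotation

### 3.1. Algorithm Overview

We do not search over rotations. Instead we compute random matrices that are nearly diagonal in the unknown basis, and read the basis from their eigenvectors.

**Step 1:** Embed the samples in $\mathbb R^k$.

**Step 2:** Transform them so that their coordinates are independent in an unknown, nearly orthonormal basis.

**Step 3:** Use third moments to build linear maps that keep the diagonal of a matrix in that basis and shrink the rest. Apply these maps to random matrices and take top eigenvectors.

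**Step 4:** Rotate by the recovered basis and project onto the simplex.

With $m$ samples per map, the sampling error in Step 3 has a term of relative size $s\sqrt k/m$. This term sets the threshold.

### 3.2. Full Algorithm

Put $h=\lceil\log_2k\rceil$, $\omega=e^{2\pi\mathrm i/3}$ and $\tau=2/\sqrt{3\alpha}$. The transpose $^T$ never conjugates. Split the samples into nearly equal parts $I_0,I_1,I_2$.

**Step 1:** Let $V$ hold the top $k$ eigenvectors of $\tilde K_{I_0,I_0}$. Set $y_i=V^T\tilde K_{I_0,i}$ for every $i$.

**Step 2a:** For $i\in I_1$, draw $S_i\sim\mathrm{Gamma}(s)$ and $\nu_i'\sim N(0,I_k)$, and set
$$\tilde y_i=S_iy_i+\sigma\sqrt{(4s^2-S_i^2)_+}\;\nu_i'.$$

**Step 2b:** Group these vectors in triples. Replace each triple by $z=(\tilde y+\omega\tilde y'+\omega^2\tilde y'')/\sqrt3$. Divide the results into $2h+2$ batches of equal size $m$, discarding any remainder.

**Step 2c:** From the first batch compute $\Lambda=(\mathrm{Re}\,\frac1m\sum_i z_iz_i^*)^{-1/2}$. Replace every other $z$ by $\Lambda z$.

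**Step 3a:** For $l=1,\dots,h$, use two new batches $(z_i)$ and $(z_j')$ to define a map on $k\times k$ matrices:
$$\Phi_l(B)=\frac1{\tau^2m^2}\sum_{i,j}(z_i^Tz_j')\,(z_i^TBz_j')\;z_i(z_j')^T.\tag{2}$$

**Step 3b:** Repeat the following $k^2$ times. Draw $G$ with independent standard normal entries and compute $B=\Phi_h\cdots\Phi_1(G)$. If the top two eigenvalues of $\mathrm{Re}(B+B^T)/2$ differ by at least $1/2$, keep its top unit eigenvector $u$.

**Step 3c:** Using the last batch, choose the sign of each kept $u$ so that $\mathrm{Re}\sum_i(u^Tz_i)^3\ge0$. Let the columns of $U$ be a maximal set of kept vectors with mutual distances at least $1$.

**Step 4a:** Let $\bar y$ be the mean of $y_i$ over $I_1$. For every $i$, set
$$\hat p_i=\tfrac1k\mathbf 1+\sqrt\alpha\,U^T\Lambda(y_i-\bar y).$$

**Step 4b:** Run Steps 1–4a three times, permuting $I_0,I_1,I_2$ cyclically. Match the rows of the three estimates by Euclidean distance. From each run keep the columns in its part $I_2$, and project each column onto the simplex.

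## 4. Discussion

In this model, the number of samples needed to find the rotation efficiently is proportional to the concentration $s$ of the memberships. For low-degree methods, removing the noise does not lower it.

Theorem 2 concerns polynomials and does not prove hardness for all efficient algorithms. Lattice methods beat low-degree bounds in some noiseless problems with discrete structure (Zadik et al., 2022), though we know no such method here. The algorithm approximates the planted factor and need not return an exact minimizer of the LSD objective. We have not optimized the logarithmic factors or run experiments. Unequal Dirichlet parameters and the range $s<\sqrt k$ are not covered.

# Supplemental Material

## A. Proofs of the Upper Bounds

### A.1. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A statement about $\|\cdot\|_\star$ holds for both the operator and Frobenius norms. The diagonal part of $B$ is $\mathrm{dg}\,B$.

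The notation $a\lesssim b$ means $a\le b\log^Ck$. The exponent in Theorem 1 is chosen last, so any quantity that is $\lesssim\delta$ is $o(1)$. Note that $n\lesssim m$ and $k/n\le\delta^2$.

For a random variable $X$, we write $X\prec b$ if $\|X\|_{L^q}\le(q\log k)^Cb$ for all $q\ge2$. This relation respects sums, products of boundedly many factors, and maxima of $k^{O(1)}$ variables. Taking $q=\log^2k$ shows that it implies $|X|\lesssim b$ with high probability. Splitting on this event gives
$$X\prec b,\ \ X'\prec b'\quad\Longrightarrow\quad\mathbb E|XX'|^2\lesssim b^2\big(\mathbb E|X'|^2+k^{-10}b'^2\big).\tag{3}$$

We use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, after symmetrization and Hermitian dilation). For $k^{O(1)}$ independent centered matrices of dimension $k^{O(1)}$ with $\|X_i\|\prec b$, it gives
$$\Big\|\sum X_i\Big\|\prec\Big\|\sum\mathbb EX_iX_i^*\Big\|^{1/2}+\Big\|\sum\mathbb EX_i^*X_i\Big\|^{1/2}+b.\tag{4}$$

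**Lemma 1.** *Let $u,w$ be complex random vectors of dimension $k^{O(1)}$, with $|u|\prec\sqrt k$, $\mathbb Euu^*\preceq I$ and $|w|\prec b$. For $m$ independent copies of the pair, with $k\le m\le n$,*
$$\Big\|\frac1m\sum_iu_iw_i^T-\mathbb Euw^T\Big\|_\star\prec\frac{\sqrt k\,\|(\mathbb Eww^*)^{1/2}\|_\star+b}{\sqrt m}.$$

*Proof.* For a unit vector $e$, (3) gives $\mathbb E|u|^2|e^*w|^2\lesssim k\|\mathbb Eww^*\|+b^2$ and $\mathbb E|w|^2|e^*u|^2\lesssim b^2$. Also $\|uw^T\|\prec\sqrt k\,b\le\sqrt m\,b$. Now apply (4). For the Frobenius norm, treat the summands as vectors and use $\mathbb E|u|^2|w|^2\lesssim k\,\mathbb E|w|^2+b^2$. ∎

The vector $g_i=S_ip_i$ has independent $\mathrm{Gamma}(\alpha)$ coordinates. Put
$$\xi_i=\frac{g_i-\alpha\mathbf 1}{\sqrt\alpha},\qquad\theta=1+\frac1\alpha\le2\sqrt k.$$
Each coordinate of $\xi_i$ has mean $0$, variance $1$, third moment $2/\sqrt\alpha$, fourth moment at most $6\theta$, and $L^q$ norm at most $Cq\sqrt\theta$. Also $\mathbb E[\xi_i\mid p_i]=x_i$.

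Append $k$ independent standard normals to $\xi_i$, and combine three independent such vectors as in Step 2b. The result $\zeta\in\mathbb C^{2k}$ has independent coordinates with
$$\mathbb E\zeta_a=\mathbb E\zeta_a^2=0,\quad\mathbb E|\zeta_a|^2=1,\quad\mathbb E\zeta_a^3=\tau\,\mathbb 1[a\le k],\quad\mathbb E|\zeta_a|^4\le C\theta.$$
By (4), for any fixed $v$,
$$|v^T\zeta|\prec\sqrt\theta\,|v|,\qquad|\zeta|\prec\sqrt k.\tag{5}$$
The same bounds hold for $\xi_i$.

### A.2. Steps 1 and 2

With high probability every $S_i$ is at most $2s$, and $\|Z\|\le3\sqrt n$. By Lemma 1, the centered sample covariance of $(\xi_i)_{i\in I_0}$ is $\succeq I/2$ with high probability. Hence
$$\sum_{i\in I_0}p_ip_i^T\succeq\frac1{4s^2}\sum_{i\in I_0}(g_i-\bar g)(g_i-\bar g)^T\succeq\frac{|I_0|}{8ks}\,I.\tag{6}$$

We have $y_i=Fp_i+\sigma\nu_i$, where $F=V^TP_{I_0}^T$ and $\nu_i=V^TZ_{I_0,i}$. Weyl's inequality gives
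$$FF^T=V^TK_{I_0,I_0}V\succeq\Big(\frac{|I_0|}{8ks}-2\sigma\|Z\|\Big)I,$$
so $\|F^{-1}\|\le C\sqrt{ks/n}$.

Condition on $P_{I_0}$ and $Z_{I_0,I_0}$. The vectors $\nu_i$ with $i\notin I_0$ are then independent standard normals. Step 2a raises the conditional noise variance to $4s^2\sigma^2$ whenever $S_i\le2s$. Outside an event of negligible probability, we may therefore write $\tilde y_i=Fg_i+2s\sigma\nu_i''$, with $\nu_i''$ standard normal and independent of $g_i$.

After Step 2c the vectors are thus independent copies of
$$z=A\zeta,\qquad A=[A_1\ \ A_2]=\Lambda\,[\sqrt\alpha F\ \ \ 2s\sigma I].$$
By the definition of $\Lambda$ and Lemma 1, $A(I+E)A^T=I$ for a matrix $E$ with $\|E\|\prec\sqrt{k/m}$. Moreover $A_2=2\sigma\sqrt{ks}\,A_1F^{-1}$, which has norm $O(\sigma ks/\sqrt n)$. So $A_1$ is close to its orthogonal polar factor.

Step 3 is equivariant under orthogonal changes of basis, so we may take that factor to be $I$. From now on we condition on a matrix $A$ with
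$$\|A-[I\ \ 0]\|\lesssim\sqrt{k/n}+\sigma ks/\sqrt n\le\delta.\tag{7}$$

### A.3. One Update

**Lemma 2.** *For every fixed $B\in\mathbb C^{k\times k}$, we have $\|\Phi_l(B)-\mathrm{dg}\,B\|_\star\prec\delta\|B\|_\star$.*

*Proof.* For one batch define the $2k\times4k^2$ matrices
$$\hat T=\frac1{\tau m}\sum_i\zeta_i(\zeta_i\otimes\zeta_i)^T,\qquad T=\mathbb E\hat T=\sum_{a\le k}e_a(e_a\otimes e_a)^T,\qquad N=\hat T-T.$$
Let $T_+$ be the sum defining $T$, extended to all $a\le2k$. Primes refer to the second batch. With $M=A^TBA$ and $\Gamma=A^TA$,
$$\Phi_l(B)=A\,(T+N)(M\otimes\Gamma)(T+N')^TA^T.$$
Put $\rho=\sqrt k/(\tau\sqrt m)$, so that $\rho^2=3s/(4m)$. Both $\rho\sqrt\theta$ and $\rho^2\sqrt k$ are $\lesssim\delta$.

*The mean.* We have $\|(M\otimes\Gamma)T_+^T\|_\star\le\|M\|_\star\|\Gamma\|$. For the Frobenius norm, this holds because the columns are $Me_a\otimes\Gamma e_a$. The term containing neither $N$ nor $N'$ is therefore a bounded multilinear function of $B$ and six copies of $A$. It equals $\mathrm{dg}\,B$ when $A=[I\ \ 0]$, so (7) handles this term.

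For the other terms we rescale so that $\|M\|_\star\le1$ and $\|\Gamma\|\le1$.

*A general estimate.* Let $Q$ be a fixed matrix with rows $Q_{ab}$, for $a,b\le2k$, and let $w=Q^T(\zeta\otimes\zeta)$. The monomials $\zeta_a\zeta_b$ with $a\le b$ are orthogonal. Their squared norms are $1$ if $a<b$ and at most $C\theta$ if $a=b$. The rows $Q_{aa}$ form the matrix $T_+Q$. So if $|w|\prec b_0$, Lemma 1 gives
$$\|NQ\|_\star\prec\rho\big(\|Q\|_\star+\sqrt\theta\,\|T_+Q\|_\star+b_0/\sqrt k\big).\tag{8}$$

To bound $w$, let $\hat\zeta_a=|\zeta_a|+|\zeta_a''|$, where $\zeta''$ is an independent copy of $\zeta$. Decouple the terms with $a\ne b$ and apply the Hilbert-space Marcinkiewicz–Zygmund inequality twice. Apply it once to the terms with $a=b$, which are independent and centered. This gives
$$\big\||w|\big\|_{L^q}\le Cq\,\Big\|\Big(\sum_{a,b}|Q_{ab}|^2\hat\zeta_a^2\hat\zeta_b^2\Big)^{1/2}\Big\|_{L^q}.\tag{9}$$

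*The terms linear in the noise.* Take $Q=(M\otimes\Gamma)T_+^T$. Then $w$ is the entrywise product $(M^T\zeta)\circ(\Gamma^T\zeta)$, so $|w|\prec\sqrt{k\theta}$ by (5). Thus
$$\|N(M\otimes\Gamma)T_+^T\|_\star\prec\rho\sqrt\theta.\tag{10}$$
This bound and its transpose handle both linear terms.

*The quadratic term.* We need two more cases of (8). Taking $Q=I$ with $b_0=k$, and then $Q=u\otimes v$ with $b_0=\theta|u||v|$, gives
$$\|N\|\prec\rho\sqrt k,\qquad|N(u\otimes v)|\prec\rho\big(|u||v|+\sqrt\theta\,|u\circ v|\big).\tag{11}$$

Now let $Q=(M\otimes\Gamma)(N')^T$, which is independent of $N$. Put $r_a=|M^Te_a|\le1$ and $\gamma_{ab}=\sum_c|M_{ac}|^2|\Gamma_{bc}|^2$, so that $\sum_b\gamma_{ab}\le r_a^2$. By (11),
$$|Q_{ab}|^2\prec\rho^2(r_a^2+\theta\gamma_{ab}).\tag{12}$$
We bound the three quantities in (8).

- We have $\|Q\|_\star\prec\rho\sqrt k$. For the operator norm use (11), and for the Frobenius norm sum (12).
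- By the transpose of (10), $\sqrt\theta\,\|T_+Q\|_\star\prec\rho\theta\le2\rho\sqrt k$.
- By (5),
$$\sum_{a,b}(r_a^2+\theta\gamma_{ab})\hat\zeta_a^2\hat\zeta_b^2\le|\hat\zeta|^4+\theta|\hat\zeta|^2\max_b\hat\zeta_b^2\prec k^2.$$
So by (9) and (12), conditionally on $N'$ we may use a value $b_0=b_0(N')$ with $b_0\prec\rho k$.

Applying (8) conditionally on $N'$ gives $\|NQ\|_\star\prec\rho^2\sqrt k$. ∎

### A.4. Step 3

Fix $q=\log^2k$ and write $[X]$ for the $L^q$ norm of $X$. By Lemma 2 there is $\delta_1\lesssim\delta$ such that $[\|\Phi_l(B)-\mathrm{dg}\,B\|_\star]\le\delta_1\|B\|_\star$ for fixed $B$. We may assume $h\delta_1\le1/2$. Let $B_0=G$ and $B_l=\Phi_l(B_{l-1})$.

By (2), each $\Phi_l$ is symmetric for the bilinear form $\langle B,B'\rangle=\sum_{a,b}B_{ab}B'_{ab}$. Hence
$$(B_l)_{aa}-G_{aa}=\big\langle G,\ \Phi_1\cdots\Phi_l(e_ae_a^T)-e_ae_a^T\big\rangle.$$
The maps are independent. By induction with the Frobenius bound, the Frobenius norm of the second argument has $L^q$ norm at most $(1+\delta_1)^l-1\le2h\delta_1$. That argument is independent of $G$, and $k^{1/q}\le2$. Therefore
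$$[\|\mathrm{dg}\,B_l-\mathrm{dg}\,G\|]\le C\sqrt q\,h\delta_1,\qquad[\|\mathrm{dg}\,B_l\|]\le C\sqrt q.$$

The operator bound now gives $[\|B_l\|]\le C\sqrt q+\delta_1[\|B_{l-1}\|]$. Since $[\|G\|]\le C\sqrt{qk}$, it follows that $[\|B_{h-1}\|]\le C\sqrt q$. One more application yields
$$[\|B_h-\mathrm{dg}\,G\|]\le C\sqrt q\,h\delta_1\lesssim\delta.\tag{13}$$

So with high probability $\|B_h-\mathrm{dg}\,G\|\lesssim\delta$ in all $k^2$ trials. By the Davis–Kahan theorem, every kept vector is within distance $\lesssim\delta$ of some $\pm e_a$.

Fix $a$. In each trial, with probability $k^{-1-o(1)}$, we have $G_{aa}\ge\sqrt{2\log k}+1$ while all other diagonal entries are at most $\sqrt{2\log k}$. Such a trial keeps a vector near $\pm e_a$. So with high probability every $a$ is found.

With $v=A^Tu$, the statistic in Step 3c is $\tau m\,\mathrm{Re}\,v^T\hat T(v\otimes v)$. By (11) it has the correct sign. After relabeling, $U$ has exactly $k$ columns $u_a$, and
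$$|u_a-e_a|+|A^Tu_a-e_a|\lesssim\delta.\tag{14}$$

### A.5. Proof of Theorem 1 and Corollary 1

Let $\tilde x_i=(x_i,\nu_i/2)\in\mathbb R^{2k}$, and let $\bar x$ be its mean over $I_1$. Step 4a gives
$$\sqrt{ks}\,(\hat p_{ia}-p_{ia})=\langle A^Tu_a-e_a,\tilde x_i\rangle-\langle A^Tu_a,\bar x\rangle.\tag{15}$$
Since $x_i=\mathbb E[\xi_i\mid p_i]$, Jensen's inequality transfers norm bounds from $\xi_i$ to $x_i$. Lemma 1, (5) and the bound on $\|Z\|$ then give
$$\|[\tilde x_1\cdots\tilde x_n]\|\prec\sqrt n,\qquad|\bar x|\prec\sqrt{k/n},\qquad|\langle v,\tilde x_i\rangle|\prec\sqrt\theta\,|v|\quad(i\in I_2).$$

By (14) and (15), each row of the estimate has error $\lesssim\delta\sqrt{n/(ks)}$. By (6), distinct rows of $P$ are at distance $\Omega(\sqrt{n/(ks)})$. So the matching in Step 4b is correct. Summing over rows proves (a), because projection onto the simplex does not increase the error.

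For $i\in I_2$, the vector $\tilde x_i$ is independent of $A$ and $U$. So with high probability
$$\max_a|\hat p_{ia}-p_{ia}|\lesssim\delta\sqrt{\theta/(ks)}=\delta b/s,\qquad\text{where } b=\sqrt{1+\alpha}.$$
Projection preserves the position of a unique largest entry. A sample is therefore mislabeled only if the two largest coordinates of $g_i$ differ by $\lesssim\delta b$.

We bound the probability of such a near tie. A $\mathrm{Gamma}(\alpha)$ variable $g$ exceeds $1+\alpha$ with probability $\Omega(\min(\alpha,1))$, and $k\min(\alpha,1)\ge\sqrt k$. Together with the Gamma tail bound, this shows that with high probability the second largest coordinate lies in
$$J=[1+\alpha,\ \alpha+b\log^2k].$$

Let $\ell=b/(3\log^2k)$ and $x\in J$. The derivative of the log density at $y$ is $(\alpha-1-y)/y$, which has modulus at most $1/\ell$ on $[x,x+\ell]$. Hence, for $0\le r\le1$,
$$\Pr(x\le g\le x+r\ell)\le e\,r\Pr(g\ge x).$$
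Apply this to each coordinate, with $x$ the maximum of the others, and sum over coordinates. A gap of at most $r\ell$ then has probability at most $er+k^{-\omega(1)}$.

Near ties thus have probability $\lesssim\delta$, independently across samples. Since $\delta n\ge\sqrt n$, Chernoff's bound proves (b).

For the corollary, skip Step 1 and use $y_i=Fp_i$. Then $A_2=0$, so no bound on $F^{-1}$ is needed. Take $\hat F=\Lambda^{-1}U/\sqrt\alpha$. Then $F^{-1}\hat F=A_1^{-1}U$, and (7) and (14) finish the proof. ∎

### A.6. Proof of Proposition 1

Form the batches from samples other than $1,2,3$, using $y_i=p_i$ and $\Lambda=\alpha^{-1/2}I$. Then $A=[I\ \ 0]$. With the last batch, define
$$f=\mathrm{Re}\,\frac1{\tau m}\sum_i(z_i^Tx_3)\;z_i^T\big[\Phi_h\cdots\Phi_1(x_1x_2^T)\big]z_i.$$
Each term in its expansion is a product of $3h+3$ bilinear inner products. Given the $S_i$, each inner product is affine in $K$. So $f$ is a polynomial in $K$ of degree at most $3h+3$.

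The error $f-t_3$ is the real part of a trilinear form in $x_1,x_2,x_3$. These vectors are independent, with second moments $\preceq I$. The mean square of the form is therefore at most the sum of the squared moduli of its coefficients. Padding matrices with zeros, this reads
$$\mathbb E(f-t_3)^2\le\mathbb E\big|T\,\mathrm{vec}(B_h-\mathrm{dg}\,G)+N\,\mathrm{vec}\,B_h\big|^2.$$
By (8) and (9), $|Nv|\prec\rho\sqrt\theta\,|v|$ for fixed $v$. With (13), the right side is $\lesssim\delta^2k$. Averaging over the $S_i$ gives a deterministic polynomial with no larger error. Finally,
$$\mathbb Et_3^2=\Big(\frac s{s+1}\Big)^3\frac{(k-1)(k-2)}k\ge\frac k2,\tag{16}$$
which completes the proof. ∎

### A.7. Proof of Proposition 2

We replace only Step 3. With the new value of $\delta$, we have $\sqrt{k/n}\le\delta^2$. Let $u$ be a real unit vector. By (7), the variable $\mathrm{Re}(u^Tz)^3/\tau$ has mean within $\lesssim\delta^2$ of $\sum_au_a^3$. By (3) and (5), its variance is $\lesssim\theta^2/\tau^2$.

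Estimate this mean by the median of $\lceil k\log^2k\rceil$ group means. Except with probability $e^{-\Omega(k\log^2k)}$, the error is $\lesssim(k\theta^2/(\tau^2n))^{1/2}\lesssim\delta^2$. A union bound covers a $1/n$-net of the sphere with at most $(3n)^k$ points.

Keep the net points whose estimate is at least $1-\delta^2\log^Ck$, for a suitable $C$. Every $e_a$ has a kept neighbor. Since $\sum_au_a^3\le\max_au_a$, every kept point is within $\lesssim\delta$ of some $e_a$. Removing duplicates gives (14), and Section A.5 applies unchanged. ∎

## B. Proof of Theorem 2

Averaging a polynomial over $Z$ preserves its inner product with the target and does not increase its degree or its norm. So we may assume $\sigma=0$.

Let $H=\mathbf 1^\perp$ and $d=k-1$. Let $O$ be an independent Haar orthogonal map of $H$, and put $Y=(Ox_1,\dots,Ox_n)$. Since $K_{ij}=1/k+\langle Ox_i,Ox_j\rangle/(ks)$, a polynomial of degree $D$ in $K$ has degree at most $2D$ in $Y$.

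We will pair derivatives of this polynomial with cumulants. Lemma 3 bounds the derivatives, and Lemmas 4 and 5 bound the cumulants.

We use the Wright–Fisher operator. For Dirichlet parameters $\alpha_a$ with sum $s'$, it is
$$\mathcal L=\sum_{a,b}p_a(\delta_{ab}-p_b)\partial_a\partial_b+\sum_a(\alpha_a-s'p_a)\partial_a.$$
Integration by parts shows that $\mathcal L$ is symmetric under the Dirichlet law, with
$$\mathbb E\mathcal Lf=0,\qquad-\mathbb E[f\mathcal Lf]=\mathbb E\sum_ap_a\Big(\partial_af-\sum_bp_b\partial_bf\Big)^2.$$

### B.1. A Dimension-Free Markov Inequality

**Lemma 3.** *If $f$ is a polynomial on $H^n$ of degree at most $r$, where $1\le r\le s$, then*
$$\mathbb E|\nabla f(x_1,\dots,x_n)|^2\le8r^2\,\mathbb Ef(x_1,\dots,x_n)^2.$$

*Proof.* View $f$ as a polynomial in $P$. The operator $\mathcal L$ multiplies a monomial of degree $j$ by $-j(j+s-1)$, up to terms of lower degree. Sum $\mathcal L$ over the samples. On polynomials of total degree at most $r$, the sum is symmetric and has eigenvalues in $[-r(r+s),0]$. With $f_{ia}=\partial_{ia}f-\sum_bp_{ib}\partial_{ib}f$, we get
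$$\sum_{i,a}\mathbb E\,p_{ia}f_{ia}^2\le r(r+s)\,\mathbb Ef^2.$$

Condition on the other samples and on the ratios $p_{ib}/(1-p_{ia})$ for $b\ne a$. Then $f_{ia}$ is a polynomial of degree at most $r$ in $p=p_{ia}\sim\mathrm{Beta}(\alpha,s-\alpha)$. By Gaussian quadrature, $\mathbb E\,pf_{ia}^2\ge p_*\mathbb Ef_{ia}^2$, where $p_*$ is the smallest zero of the orthogonal polynomial of degree $r+1$. That polynomial is
$${}_2F_1(-r-1,\,r+s;\,\alpha;\,p)=1-\frac{(r+1)(r+s)}\alpha\,p+\cdots.$$
Its zeros are positive, and their reciprocals sum to $(r+1)(r+s)/\alpha$. This sum bounds $1/p_*$.

For each $i$, the gradient in $p_i$ along $H$ has squared norm at most $\sum_af_{ia}^2$. Passing to $x_i$ divides this by $ks$. The resulting constant is $r(r+1)(r+s)^2/s^2\le8r^2$. ∎

Now let $f$ have degree at most $2D$ in $Y$, with $\mathbb Ef(Y)^2=1$. Apply Lemma 3 repeatedly, conditionally on $O$. Frobenius norms are rotation invariant, so $\mathbb E\|\nabla^Rf(Y)\|_F^2\le(6D)^{2R}$. Leibniz's rule and Cauchy–Schwarz then give
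$$\|\mathbb E\nabla^R\varphi(Y)\|_F\le(12D)^R\qquad\text{for }\varphi\in\{f,f^2\},\ R\ge0.\tag{17}$$

### B.2. Cumulants under a Random Rotation

Let $v_a=e_a-\frac1k\mathbf 1$. For a partition $\lambda$ of a set of tensor legs, put
$$W_\lambda=\bigotimes_{\text{blocks }b\text{ of }\lambda}\Big(\frac1k\sum_av_a^{\otimes b}\Big).$$
We write $OW$ for the action of $O$ on every leg of $W$.

**Lemma 4.** *Let $\lambda_0,\dots,\lambda_m$ have $R$ legs in total, with $2R^2\le d$. Suppose each of $\lambda_1,\dots,\lambda_m$ has at least three legs. Then the joint cumulant tensor satisfies*
$$\|\kappa(OW_{\lambda_0},\dots,OW_{\lambda_m})\|_F\le R^{2R}\,k^{-R/4-m}.$$

*Proof.* The claim is trivial if $\lambda_0$ has no legs, and the cumulant vanishes if $R$ is odd. So assume that $R\ge2$ is even and $m\le(R-1)/3$. Call the legs of $\lambda_j$ *group* $j$, and let $W=\bigotimes_jW_{\lambda_j}$.

For a pairing $\pi$ of the legs, let $I_\pi$ be the tensor product of identity tensors along its pairs. The mean $\mathbb E\,OW$ is the orthogonal projection of $W$ onto the span of the $I_\pi$.

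A *switch* replaces two pairs by two other pairs on the same four legs. Let $\mathrm{dist}(\pi,\pi')$ be the least number of switches leading from $\pi$ to $\pi'$. It equals $R/2$ minus the number of cycles in $\pi\cup\pi'$, so
$$\langle I_\pi,I_{\pi'}\rangle=d^{R/2-\mathrm{dist}(\pi,\pi')}.$$
Inverting this Gram matrix by a Neumann series gives
$$\mathbb E\,OW=d^{-R/2}\sum_{(\pi_0,\dots,\pi_l)}(-1)^l\,d^{-L}\,\langle I_{\pi_l},W\rangle\,I_{\pi_0}.\tag{18}$$
The sum runs over walks with $l\ge0$ and $\pi_{i-1}\ne\pi_i$, and $L=\sum_i\mathrm{dist}(\pi_{i-1},\pi_i)$ is the length of the walk. A pairing admits at most $R^2/4$ switches. So at most $R^{2L}$ walks of length $L$ start at a given $\pi_0$, and the series converges absolutely.

Now fix a partition of the groups. The tensor product of the means over its parts is the projection of $W$ onto the span of those $I_\pi$ for which no pair crosses between parts. It is therefore given by (18), restricted to walks on such pairings. By Möbius inversion, the cumulant is (18) restricted to walks whose pairings together connect all $m+1$ groups.

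Consider such a walk. Trace it back from $\pi_l$ one switch at a time, accumulating pairs. Each switch merges at most two components. So $\pi_l$ alone splits the groups into at most $L+1$ components. Form the multigraph whose vertices are the blocks of the $\lambda_j$ and whose edges are the pairs of $\pi_l$. It contains a forest with $(m-L)_+$ edges.

Give the vertices independent uniform labels $a(\cdot)$ in $\{1,\dots,k\}$. Then
$$\langle I_{\pi_l},W\rangle=\mathbb E\prod_{\text{edges }bb'}\Big(\mathbb 1[a(b)=a(b')]-\frac1k\Big).$$
Bound the factors outside the forest by $1$ in modulus, and remove the leaves of the forest one at a time. This gives $|\langle I_{\pi_l},W\rangle|\le(2/k)^{(m-L)_+}$.

There are at most $R^{R/2}$ pairings, and $\|I_\pi\|_F=d^{R/4}$. Since $2/k\le R^2/d\le1/2$, the norm of the cumulant is at most
$$R^{R/2}d^{-R/4}\sum_{L\ge0}\Big(\frac{R^2}d\Big)^{L+(m-L)_+}\le R^{R/2+2m}(m+2)\,d^{-R/4-m}.$$
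The lemma follows from $m+2\le R$, $(k/d)^R\le2$ and $m\le(R-1)/3$. ∎

### B.3. Cumulants of the Dirichlet Law

An *average* is an expression $\frac1k\sum_b$ of a monomial in the $b$th coordinates of one or more vectors. An example is $\mu_l(u)=\frac1k\sum_bu_b^l$.

We consider formal linear combinations of products of averages, possibly multiplied by powers of a distinguished coordinate $a$ of the arguments. For such an expression, $\|\cdot\|_\eta$ is the sum of the moduli of its coefficients, each weighted by $\eta^{\text{degree}}$. This norm is submultiplicative, and averaging over $a$ does not increase it.

For real $j\ge0$, put $L_a(p)=p_a^j/\mathbb Ep_a^j$. Weighting by $L_a$ raises the $a$th Dirichlet parameter by $j$. Write
$$\log\mathbb E\big[L_a(p)e^{\langle u,p\rangle}\big]=\sum_{r\ge1}\chi_r^{(j)}(u),$$
where $\chi_r^{(j)}$ is homogeneous of degree $r$.

**Lemma 5.** *The $\chi_r^{(j)}$ are expressions of the above kind, and $\chi_r^{(0)}$ involves only averages. For $0\le j\le s/2$,*
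$$\|\chi_r^{(0)}\|_1\le s\,(48/s)^r,\qquad\|\chi_r^{(j)}-\chi_r^{(0)}\|_1\le j\,(48/s)^r.$$

*Proof.* Compare degrees in the identity $\mathbb E\mathcal Le^{\langle u,p\rangle}=0$ for the weighted law. This gives $\chi_1=(s\mu_1+ju_a)/(s+j)$ and, for $r\ge2$,
$$r(s+j+r-1)\chi_r=\sum_bu_b^2\,\partial_b\chi_{r-1}-\sum_{l=1}^{r-1}l(r-l)\chi_l\chi_{r-l}.$$
The derivation $\sum_bu_b^2\partial_b$ sends $u_a$ to $u_a^2$ and $\mu_l$ to $l\mu_{l+1}$. It therefore multiplies $\|\cdot\|_1$ by at most the degree.

The recursion defines coefficients that are analytic in $j$ on the complex disc $|j|\le s/2$. On this disc, $b_r=r\|\chi_r\|_1$ satisfies $b_1\le3$ and
$$b_r\le\frac2s\Big(b_{r-1}+\sum_{l=1}^{r-1}b_lb_{r-l}\Big).$$
So $b_r$ is dominated by the solution of $\bar b_1=3$, $\bar b_r=\frac4s\sum_l\bar b_l\bar b_{r-l}$. This is the Catalan recursion, and it gives $b_r\le3(48/s)^{r-1}$. The first bound follows.

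The Schwarz lemma, applied to $\chi_r^{(j)}-\chi_r^{(0)}$, bounds its norm by $(2j/s)\cdot6(48/s)^{r-1}$. This gives the second bound. ∎

Set $\eta=200D^3k^{-1/4}$ and $\beta=48\eta/\sqrt\alpha$. Since $\sqrt k/s\le n/(s\sqrt k)$, hypothesis (1) gives
$$(1+\alpha)\beta^2\le C\log^{-18}k,\qquad\alpha\sqrt n\,\beta^3\le CD^9\Big(\frac n{s\sqrt k}\Big)^{1/2}=o(1).\tag{19}$$

For $u\in H$, let $\psi(u)$ be the part of $\log\mathbb Ee^{\langle u,x_1\rangle}$ of degree at least three. The remaining part is a multiple of $|u|^2$. Define $\Delta_a$ by
$$e^{\Delta_a(u)}=\frac{\mathbb E[L_a(p_1)e^{\langle u,x_1\rangle}]}{\mathbb Ee^{\langle u,x_1\rangle}}.$$
Substituting $\sqrt{ks}\,u$ for $u$ in Lemma 5 gives
$$\|\psi\|_\eta\le2s\beta^3,\qquad\|\Delta_a\|_\eta\le2j\beta.\tag{20}$$

### B.4. The Main Inequality

**Lemma 6.** *Let $t$ be a bounded function of $p_1,p_2,p_3$. Suppose that the Taylor series of*
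$$\Theta(u_1,u_2,u_3)=\frac{\mathbb E\big[t\,e^{\sum_{i\le3}\langle u_i,x_i\rangle}\big]}{\mathbb E\,e^{\sum_{i\le3}\langle u_i,x_i\rangle}},\qquad u_i\in H,$$
*is a linear combination of products of averages. Let $f$ have degree at most $2D$ in $Y$, with $\mathbb Ef^2=1$. Under (1), both $|\mathbb E\,tf|$ and $|\mathbb E\,tf^2|$ are at most $2\|\Theta\|_\eta$.*

*Proof.* For $w\in H^n$, expand
$$\Psi(w)=\frac{\mathbb E[t\,e^{\langle w,Y\rangle}]}{\mathbb E\,e^{\langle w,Y\rangle}}=\sum_R\langle\Psi_R,w^{\otimes R}\rangle,$$
with symmetric tensors $\Psi_R$. Every polynomial $\varphi$ satisfies
$$\mathbb E[t\,\varphi(Y)]=\sum_R\langle\Psi_R,\mathbb E\nabla^R\varphi(Y)\rangle.\tag{21}$$
Indeed, this holds for $\varphi=e^{\langle w,\cdot\rangle}$ as an identity of power series, and we compare coefficients of $w$.

Condition on $O$ and put $u_i=O^Tw_i$. The quadratic terms of the log moment generating function do not depend on $O$, so they cancel in the ratio. With $\mathcal H=\sum_{i\le n}\psi(u_i)$, we obtain
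$$\Psi=\frac{\mathbb E_O[\Theta e^{\mathcal H}]}{\mathbb E_O\,e^{\mathcal H}}=\sum_{m\ge0}\frac1{m!}\,\kappa_O(\Theta,\underbrace{\mathcal H,\dots,\mathcal H}_m).$$
Only finitely many terms contribute to each degree.

Expand $\Theta$ and each copy of $\psi$ into products of averages. Each such product is the contraction of some $OW_\lambda$ with vectors $w_i$. Fix the $m+1$ products, and let $R$ be their total degree.

The $m$ copies of $\psi$ can be assigned sample indices in $n^m$ ways. Before symmetrization, different assignments give tensors in orthogonal subspaces of $(H^n)^{\otimes R}$. By Lemma 4, their sum has norm at most
$$R^{2R}k^{-R/4}\big(\sqrt n/k\big)^m.$$
Symmetrization does not increase this norm.

For $\varphi\in\{f,f^2\}$, only $R\le4D$ occurs in (21). For these $R$, (1) ensures $2R^2\le d$, and $(12D)^RR^{2R}k^{-R/4}\le\eta^R$. So (17) gives
$$|\mathbb E\,t\varphi|\le\|\Theta\|_\eta\exp\big(\sqrt n\,\|\psi\|_\eta/k\big).$$
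By (19) and (20), the exponent is $o(1)$. ∎

### B.5. The Two Targets

Let $f$ have degree at most $D$ in $K$, with $\mathbb Ef^2=1$.

**The target $t_3$.** Take $j=1$, so that $x_{ia}=\sqrt\alpha\,(L_a(p_i)-1)$. Then
$$\Theta=k\alpha^{3/2}\cdot\frac1k\sum_a\prod_{i\le3}\big(e^{\Delta_a(u_i)}-1\big).$$
By (20),
$$\|\Theta\|_\eta\le k\alpha^{3/2}(e^{2\beta}-1)^3\le CD^9k^{1/4}.$$
Lemma 6, (16) and (1) now give $\mathrm{Corr}_D(t_3)\le CD^9k^{-1/4}\le Ck^{-1/8}$.

**The target $t_2$.** We dominate $t_2$ by a smooth target and use the bound for $f^2$.

Let $g\sim\mathrm{Gamma}(\alpha)$. The variable $X=\log(g^j/\mathbb Eg^j)$ is the log-likelihood ratio of $\mathrm{Gamma}(\alpha+j)$ to $\mathrm{Gamma}(\alpha)$. Under $\mathrm{Gamma}(\alpha+j)$, its mean and variance are
$$\int_0^jr\,\psi_1(\alpha+r)\,dr\qquad\text{and}\qquad j^2\psi_1(\alpha+j).$$
Here $\psi_1$ is the trigamma function, which satisfies $1/y\le\psi_1(y)\le1/y+1/y^2$.

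Choose $j$ so that this mean is $\frac34\log k$. Then $j^2/(\alpha+j)\le\frac32\log k$. Consequently $j\le3\sqrt{1+\alpha}\,\log k\le s/2$, and the variance is at most $\frac32\log k+1$.

By Chebyshev's inequality, $X$ lies in $[0.7\log k,\,0.8\log k]$ with probability at least $1/2$ under $\mathrm{Gamma}(\alpha+j)$. Changing measure gives
$$\Pr\big(g^j/\mathbb Eg^j\ge k^{0.7}\big)\ge\tfrac12k^{-0.8}.$$
So among $k$ independent coordinates $g_a$, at least one satisfies this inequality with high probability.

Write $p=(g_a)_a/S$ with $S=\sum_ag_a$. Since $S$ is independent of $p$,
$$L_a(p)=\frac{g_a^j/\mathbb Eg_a^j}{S^j/\mathbb ES^j}.$$
By Markov's inequality, the denominator exceeds $k^{0.1}$ with probability at most $k^{-0.1}$.

Let $\mathcal B$ be the event that $\max_aL_a(p_i)<k^{0.6}$ for $i=1$ or $i=2$. We have shown that $\Pr(\mathcal B)\le4k^{-0.1}$. By symmetry, $\mathcal B$ is independent of $(c_1,c_2)$. Outside $\mathcal B$,
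$$t_2\le\bar t:=k^{-1.2}\sum_aL_a(p_1)L_a(p_2).$$

For the target $\bar t$, we have $\Theta=k^{-0.2}\cdot\frac1k\sum_ae^{\Delta_a(u_1)+\Delta_a(u_2)}$. By (19), $j\beta=o(1)$, so
$$\|\Theta\|_\eta\le k^{-0.2}e^{4j\beta}\le2k^{-0.2}.$$
Lemma 6 gives $\mathbb E[\bar tf^2]\le4k^{-0.2}$. Since $\mathbb Et_2=\mathbb Et_2^2=1/k$, Cauchy–Schwarz yields
$$\mathbb E[t_2f]\le\big(\mathbb E\,t_2\mathbb 1_{\mathcal B}\big)^{1/2}+(\mathbb Et_2)^{1/2}\big(\mathbb E\,\bar tf^2\big)^{1/2}\le k^{-1/2}\big(2k^{-0.05}+2k^{-0.1}\big).$$
Hence $\mathrm{Corr}_D(t_2)\le4k^{-1/20}$. ∎
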